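# ZIGZAG: Near-Tight Monotone Lower Bounds on the Price of the Duration Constraint for Temporal Motifs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A temporal motif is a small pattern whose edges must occur in a prescribed order and within a duration $\delta$. The PRESTO algorithms of Sarpe and Vandin approximate motif counts by examining time windows of length $c\delta$. To reach their guarantees, one variant reads each edge about $1/(c-1)$ times and the other up to about $\hat\kappa$ times, where $\hat\kappa$ is the largest number of edges in a window of length $\delta$. We show that these two factors measure a real cost of the duration constraint.

For an explicit family of directed paths, which we call *zigzags*, the count with no duration constraint can be approximated in time near-linear in the number $m$ of edges. If instances of duration between $\delta$ and $c\delta$ may be counted or omitted, time $\tilde O(mW)$ suffices, where $W=\min\{\hat\kappa,1/(c-1)\}$. The case $c=1$ is the original problem. For every $\gamma>0$ we give a fixed zigzag for which even telling a zero count from a positive one requires randomized monotone real circuits of size $\Omega(mW^{1-\gamma})$, while size $m^{1+o(1)}W$ is enough. This circuit bound is unconditional. For general algorithms we obtain the same lower bound under the Orthogonal Vectors Hypothesis. We also classify all edge orders of directed paths as near-linear or triangle-hard, both with and without the duration constraint.

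## 1 Introduction

Counting small patterns is one of the standard ways to summarize a network. When edges carry timestamps, the patterns of interest are usually *temporal motifs* [17]. An occurrence of a temporal motif has to match a topology, respect an order of the edges, and last at most $\delta$. The topology and the order are known sources of hardness [14, 16]. The duration is usually regarded as a help, since it confines every occurrence to a short stretch of time.

Window sampling exploits this locality. PRESTO [21] draws windows of length $c\delta$, enumerates the occurrences in each, and returns a weighted average. Fix the accuracy and the confidence, and let $c\le2$. The sample sizes proved in [21] make PRESTO-A, which starts windows at random times, read each edge about $1/(c-1)$ times. They make PRESTO-E, which starts windows at random edges, read each edge up to about $\hat\kappa$ times. Every window is handled by backtracking, at a worst-case cost of $O(\hat\kappa^{\ell-1})$ per edge for a motif with $\ell$ edges. Sarpe and Vandin point out that a faster subroutine would speed up both variants.

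There is a tension in the choice of $c$. Few wide windows cover the network, but they contain occurrences that last too long, so the subroutine has to test durations. Windows of length exactly $\delta$ need no test, but many of them are required. Backtracking performs the test at no extra cost, so the tension is invisible in [21].

In this work we ask whether the test stays free once backtracking is replaced by a near-linear subroutine. We show that it does not, unconditionally for monotone computations and conditionally in general. For some motifs, essentially the best strategy is to avoid the test and pay for as many windows as appear in the bounds of PRESTO.

### Our contributions

Let $W=\min\{\hat\kappa,1/(c-1)\}$. In the *$c$-relaxed* problem, occurrences of duration in $(\delta,c\delta]$ may be counted or omitted. The case $c=1$ is the problem of [21].

- We show that the zigzag motifs admit $c$-relaxed approximation in time $\tilde O(mW)$ for fixed accuracy (Theorem 3.4). For these motifs the factor $\hat\kappa^{\ell-1}$ drops to $\hat\kappa$.
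- Our main result is that the factor $W$ is essentially optimal for randomized monotone real circuits (Theorem 4.7). For every $\gamma>0$ and all fixed polynomial relations between $m$, $\hat\kappa$ and $W$, some fixed zigzag requires size $\Omega(mW^{1-\gamma})$. In particular, the duration constraint alone raises the circuit size for detecting a path with $O(1/\gamma)$ edges from $m^{1+o(1)}$ to $\Omega(m^{2-\gamma})$.
- We obtain the same trade-off for arbitrary randomized algorithms, assuming the Orthogonal Vectors Hypothesis (Theorem 4.8).
- We classify all edge orders of directed paths (Theorem 4.4). Each is near-linear even with the duration constraint, or triangle-hard even without it, or triangle-hard only because of it. The last case first occurs with four edges.

Supplement A shows that the hardness requires a well-chosen $\delta$. For a random $\delta$, zigzag counts can be approximated in near-linear expected time.

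## 2 Preliminaries

This section fixes the problems and the models of computation. The motif is always fixed, and hidden constants may depend on it. The notation $\tilde O$ hides factors polylogarithmic in $m$.

**Definition 2.1.** A *temporal network* $T=(V,E)$ has $m$ directed edges $(x,y,t)$ with distinct timestamps $t$. A *temporal motif* $M$ is a weakly connected directed multigraph with an ordering of its $\ell$ edges. An *instance* of $M$ is a sequence of $\ell$ edges of $T$, with increasing timestamps, that a bijection of nodes maps to the ordered edges of $M$. It is a *$\delta$-instance* if its first and last timestamps differ by at most $\delta$.

We write $C_M(\delta)$ for the number of $\delta$-instances, and allow $\delta=\infty$. For $c\in[1,2]$ we study two problems.

**Relaxed approximation problem.** Given $T,\delta,c$ and $\varepsilon,\eta\in(0,1/2)$, output a number that lies in $[(1-\varepsilon)C_M(\delta),\,(1+\varepsilon)C_M(c\delta)]$ with probability at least $1-\eta$.

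**Relaxed detection problem.** Accept if $C_M(\delta)>0$, and reject if $C_M(c\delta)=0$.

We call the case $c=1$ *sharp*. PRESTO solves the sharp approximation problem, whatever window length it uses. Approximation solves detection, and a sharp solution is valid for every $c$. Lower bounds for relaxed detection therefore apply to all these problems.

**Definition 2.2.** A *path motif* is a directed path $v_0\to\dots\to v_\ell$ with any ordering of its edges. The edge $(v_{p-1},v_p)$ has *position* $p$. Let $\pi_1,\dots,\pi_\ell$ list the positions in time order. The pairs $(\pi_i,\pi_{i+1})$ are the *ordinary steps*, and $(\pi_\ell,\pi_1)$ is the *closing step*. A step *jumps* the positions strictly between its two ends. Let $J$ be the largest number of ordinary steps that jump one position. Define $J^\circ$ in the same way with the closing step included.

The ordinary steps express the edge order, and the closing step expresses the duration constraint.

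**Definition 2.3.** For even $\ell\ge4$, the *zigzag* $Z_\ell$ is the path motif with time order
$$1,\;3,2,\;5,4,\;\dots,\;\ell-1,\ell-2,\;\ell .$$

The steps $(1,3),(2,5),(4,7),\dots,(\ell-2,\ell)$ jump every inner position exactly once, and the other ordinary steps jump nothing. Hence $Z_\ell$ has $J=1$ and $J^\circ=2$.

**Definition 2.4** ([9, 18]). A *monotone real circuit* has Boolean inputs, and each of its gates applies an arbitrary nondecreasing function $\mathbb R^2\to\mathbb R$ to two earlier values. It accepts if its output is positive. Its size is the number of gates. A circuit *for $(T,\delta,c)$* has one input bit for each edge of $T$ and solves relaxed detection on the subnetwork selected by these bits. A *randomized* circuit of size $S$ is a distribution over circuits of size at most $S$ that is correct on each input with probability at least $2/3$.

The circuit may depend arbitrarily on $T$, so sorting and indexing $T$ are free. Its gates include minima, maxima, successor look-ups, and sums and products of nonnegative numbers. For example, once the windows and weights of PRESTO are fixed from $T$, its estimate is a nonnegative combination of products of edge bits, and the backtracking search on $T$ spells out a circuit for it. The model excludes subtraction and branching on computed values.

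| Symbol | Description |
|---|---|
| $m$, $\ell$ | Numbers of edges of the network and of the motif |
| $\hat\kappa$ | Largest number of edges in a closed interval of length $\delta$ |
| $W$ | $\min\{\hat\kappa,1/(c-1)\}$, equal to $\hat\kappa$ when $c=1$ |
| $J$, $J^\circ$ | Jump numbers without and with the closing step |

### 2.1 Related Work

The motifs studied here were defined by Paranjape et al. [17], and the enumerator inside PRESTO is due to Mackey et al. [15]. Liu et al. [14] introduced window sampling and proved NP-hardness for stars of unbounded size. Enright et al. [8] study the counting of time-respecting paths. Madathil et al. [16] give a parameterised dichotomy for the exact counting of temporal homomorphisms, with order constraints but no duration. These results do not isolate the cost of $\delta$ for a fixed motif.

A temporal motif is a conjunctive query with comparisons. Wang and Yi [22] evaluate such queries efficiently under an acyclicity condition, and Carmeli and Tziavelis [6] show that one inequality can be added to any Boolean acyclic query in quasilinear time. The dynamic program in Lemma 3.3 follows their idea of keeping one extreme value per tuple. Abo Khamis et al. [2] prove a related dichotomy for intersection joins.

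The closest analogue of our separation concerns strings. Subsequence testing takes linear time, whereas finding a subsequence inside a short window is hard under the Orthogonal Vectors Hypothesis [5, 13]. There the pattern grows polynomially with the input, and every fixed pattern is easy. Our patterns have constant size. Forcing many inequalities to be tight through a global budget is a familiar device, used for instance for bicriteria paths [1].

Our circuit bounds use Razborov's approximation method [19, 3], which was extended to real gates in [9, 11, 18] and used with product distributions by Rossman [20]. Lemma 4.3 is the classical triangle argument. Kane and Williams [12] bound the size of formulas and branching programs for Orthogonal Vectors. We need a bound for randomized monotone real circuits and prove it in Lemma 4.5, without claiming priority for its Boolean case.

## 3 Upper Bounds: Trading the Duration Test for Windows

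In Section 3.1 we show that, for any motif, a factor $W$ suffices to pass from detection without durations to relaxed approximation. In Section 3.2 we give a near-linear subroutine for paths with few jumps.

### 3.1 General Approach

We use deterministic versions of the windows of PRESTO. If $1/(c-1)\le\hat\kappa$, we take the nonempty windows $[j(c-1)\delta,\;j(c-1)\delta+c\delta]$ with $j\in\mathbb Z$. Otherwise we take the windows $[t,t+\delta]$, where $t$ ranges over the timestamps. In both cases:

1. every $\delta$-instance lies inside some window;
2. every window has length at most $c\delta$, and so contains at most $2\hat\kappa$ edges;
3. every edge lies in $O(W)$ windows.

In *labelled detection* we are given a set of permitted edges of $T$ for each edge of $M$, and we ask for an instance that uses only permitted edges.

We use the following theorem of Dell, Lapinskas and Meeks [7]. For fixed $\ell$, the number of hyperedges of an $\ell$-uniform hypergraph on $m$ vertices can be approximated within $1\pm\varepsilon$, with probability $1-\eta$, using $\tilde O(\varepsilon^{-2}\log(1/\eta))$ queries and $\tilde O(\varepsilon^{-2}\log(1/\eta)\,m)$ further time. A query names $\ell$ disjoint vertex sets and asks whether some hyperedge has one vertex in each.

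**Lemma 3.1.** *Suppose that labelled detection of $M$, with no duration constraint, takes time $\tilde O(m^a)$ for some $a\ge1$. Then relaxed approximation takes time $\tilde O(\varepsilon^{-2}\log(1/\eta)\,m\hat\kappa^{a-1}W)$.*

*Proof.* Consider the hypergraph on $E$ whose hyperedges are the instances that lie inside some window. By properties 1 and 2, their number is between $C_M(\delta)$ and $C_M(c\delta)$. To answer a query, try all $\ell!$ assignments of its sets to the edges of $M$, and run labelled detection in every window. By properties 2 and 3 this costs $\tilde O(\hat\kappa^{a-1}\cdot mW)$. ∎

### 3.2 Paths: A Near-Linear Subroutine

The subroutine needs one operation that is easy for an algorithm but less so for a monotone circuit.

**Lemma 3.2.** *Fix constants $\alpha_0\le\dots\le\alpha_{n-1}$ and $\rho_0\le\dots\le\rho_{n-1}$. From values $F_0,\dots,F_{n-1}$, all the values $G_j=\min\{\alpha_i:F_i\le\rho_j\}$ can be computed in time $O(n\log n)$, and also by $n2^{O(\sqrt{\log n})}$ nondecreasing gates. Here $\min\emptyset=\infty$.*

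*Proof.* Replace $F_i$ by $\min_{i'\le i}F_{i'}$, which changes no $G_j$. An algorithm now finds each $G_j$ by binary search.

For the circuit, note that $\Gamma=\{(i,j):F_i\le\rho_j\}$ is now up-closed in the product order. For a chain $Q$ of that order, put
$$v(Q)=\min\{i+j:(i,j)\in Q\cap\Gamma\}.$$
The set $Q\cap\Gamma$ consists of the points of $Q$ with $i+j\ge v(Q)$. So for any $Q'$, the value $v(Q\cap Q')$ is a fixed nondecreasing function of $v(Q)$. Consequently, if a chain is covered by $k$ chains whose values are available, its own value costs $O(k)$ gates.

The value of the chain with first coordinate $i$ is a nondecreasing function of $F_i$. Likewise, $G_j$ is a nondecreasing function of the value of the chain with second coordinate $j$. It remains to move from the first family of chains to the second.

Let $r=\lceil\sqrt{\log_2n}\,\rceil$ and $k=\lceil n^{1/r}\rceil$, where we may assume $n\ge2$. Write $i$ and $j$ with $r$ digits in base $k$, most significant first. For $0\le u\le r$, let $\mathcal P_u$ partition the grid according to the label
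$$(i_1-j_1,\dots,i_u-j_u,\;i_{u+1},\dots,i_r).$$
Each class is a chain. Indeed, take two of its points $(i,j)$ and $(i',j')$ with $i<i'$. The first digit in which $i$ and $i'$ differ is among the first $u$. It is then also the first digit in which $j$ and $j'$ differ, and $j<j'$.

Each partition has at most $(2k)^r\le4^rn$ classes. A class meets at most $2k$ classes of a neighbouring partition, because the two labels differ in one entry. The classes of $\mathcal P_0$ fix $i$. Using the trailing digits of $j$ in place of those of $i$ gives a second sequence of partitions, which leads from $\mathcal P_r$ to the classes that fix $j$. Following both sequences costs $O(rk4^rn)$ gates. ∎

**Lemma 3.3.** *For a path motif with $J\le1$, labelled detection of instances takes time $\tilde O(m)$. Moreover, for every $T$, a monotone real circuit of size $m^{1+o(1)}$ decides whether a subnetwork contains an instance. If $J^\circ\le1$, the same holds for $\delta$-instances.*

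*Proof.* We consider the ordinary steps, together with the closing step in the case of $\delta$-instances. Each position is jumped by at most one of them.

Colour coding [4] provides, in time $\tilde O(m)$, a family of $O(\log m)$ colourings of the nodes such that any sequence of $\ell+1$ distinct nodes is coloured $0,\dots,\ell$ by one of them. We try each colouring and permit at position $p$ only edges from colour $p-1$ to colour $p$. Every walk of permitted edges is then a path.

A step $s$ with ends $p<p'$ imposes a condition $\alpha_s(e_p)\le\rho_s(e_{p'})$ on the edges in those positions. Here $\alpha_s$ and $\rho_s$ are the timestamps, possibly negated, and shifted by $\delta$ for the closing step.

A *prefix* is a walk $e_1,\dots,e_p$ of permitted edges that satisfies all conditions with both ends at most $p$. Let $s$ be the step that jumps $p$. Let $F_p(e)$ be the least value of the left side of its condition over all prefixes with $e_p=e$, or $\infty$ if there is no such prefix. If no step jumps $p$, we use a dummy step with $\alpha_s=\rho_s=0$. Thus $F_1(e)=0$ for each permitted $e$, and the answer is positive exactly when some $F_\ell(e)$ is finite.

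Sort the edges for position $p$ by head and then by timestamp, and let $e'$ be permitted at position $p+1$. The edges that enter the tail of $e'$ and satisfy the conditions between $p$ and $p+1$ form an interval $I(e')$ of this list. Let $s'$ be the step that jumps $p+1$. If $s=s'$, then
$$F_{p+1}(e')=\min\{F_p(e):e\in I(e')\}.$$
Otherwise $s$ is a dummy or has right end $p+1$, and $s'$ is a dummy or has left end $p$. In this case
$$F_{p+1}(e')=\min\{\alpha_{s'}(e):e\in I(e'),\ F_p(e)\le\rho_s(e')\}.$$
No condition is missed, since a step with right end $p+1$ either has left end $p$ or jumps $p$.

Split each $I(e')$ into $O(\log m)$ dyadic intervals. Each dyadic interval, together with the edges $e'$ that use it, gives either a plain minimum or an instance of Lemma 3.2. These subproblems have total size $O(m\log m)$, which gives both bounds.

In the circuit, one more gate sets $F_p(e)=\infty$ when the bit of $e$ is $0$. Negating all values and replacing $\infty$ by a large constant makes every gate nondecreasing in its arguments, including the edge bits. ∎

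**Theorem 3.4.** *Let $M$ be a path motif with $J\le1$, such as a zigzag. Relaxed approximation takes time $\tilde O(\varepsilon^{-2}\log(1/\eta)\,mW)$, and every $(T,\delta,c)$ has a monotone real circuit of size $m^{1+o(1)}W$. If $\delta=\infty$ or $J^\circ\le1$, the factor $W$ can be removed, even for $c=1$.*

*Proof.* The algorithm combines Lemmas 3.1 and 3.3. The circuit is the disjunction of the circuits of Lemma 3.3 over all windows. For $\delta=\infty$, use a single window. For $J^\circ\le1$, use the windows for $c=2$, search for $\delta$-instances in each, and apply [7] to the hypergraph of $\delta$-instances. ∎

## 4 Lower Bounds: The Cost of the Duration Test

Section 4.1 introduces two tools. Section 4.2 applies them to obtain a first lower bound, which completes the classification of paths. Section 4.3 proves the main result, and Section 4.4 treats general algorithms.

### 4.1 General Approach

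The first tool turns inequalities between integers into timestamps. A *layered graph* has layers $0,\dots,\ell$, and its edges of position $p$ go from layer $p-1$ to layer $p$. Every directed path with $\ell$ edges visits all layers, and we call such a path *full*.

Give each edge an integer *value*, and declare some steps of a path motif *active*. A full path $e_1,\dots,e_\ell$ is *good* if $\mathrm{val}(e_p)\le\mathrm{val}(e_{p'})$ for every active step $(p,p')$. The inactive ordinary steps cut the sequence $\pi_1,\dots,\pi_\ell$ into *runs*.

**Lemma 4.1.** *Let $q\ge1$ be an integer. Suppose that there are at least two runs, and that the values in the first and last runs lie in $[0,q)$. Put $\delta=3q+\frac12$, and let $1\le c\le1+\frac1{7q}$. The edges can be given distinct timestamps in $(0,4q)$ such that every good path is a $\delta$-instance and every $c\delta$-instance is a good path. If the closing step is inactive, every instance is a good path.*

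*Proof.* Choose distinct numbers $\omega_e\in(0,1)$. For an edge $e$ of position $\pi_i$, put
$$\bar t(e)=\mathrm{val}(e)+\frac{i-1+\omega_e}{2\ell}.$$
The fractional parts are distinct, lie in $(0,\frac12)$, and increase with $i$. So for edges $e$ and $e'$ of positions $\pi_i$ and $\pi_{i+1}$, we have $\bar t(e)<\bar t(e')$ exactly when $\mathrm{val}(e)\le\mathrm{val}(e')$.

If the closing step is active, use the timestamp $\bar t(e)$ in the first run and $3q+\bar t(e)$ in the last. Give the remaining runs, or all runs if the closing step is inactive, disjoint subintervals of $(q,3q)$ in their order. Map $\bar t$ into each subinterval by an increasing affine function. A full path is now an instance exactly when it satisfies the active ordinary steps.

If the closing step is inactive, all durations are below $2q<\delta$. If it is active, the duration of an instance is
$$3q+\mathrm{val}(e_{\pi_\ell})-\mathrm{val}(e_{\pi_1})+\phi,\qquad 0<\phi<\tfrac12 .$$
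This is below $\delta$ if the closing inequality holds, and above $3q+1\ge c\delta$ otherwise. ∎

In our constructions the timestamps can be scaled to integers of $O(\log m)$ bits.

The second tool bounds circuits. Partition the input bits into *rows*. A *trap* assigns to each row an up-closed set of values of that row, not containing the all-zero value. An input *hits* the trap in each row whose value lies in the assigned set. Unions of traps are taken row by row. Given random inputs $x^+,x^-$ and a number $\zeta\in(0,\frac12]$, we call a trap *light* if $x^-$ hits it in no row with probability at least $\zeta$.

**Lemma 4.2.** *Suppose that*

- *each bit of $x^-$ is $0$ with probability $\frac12$;*
- *$x^+$ hits any given light trap with probability at most $\chi$;*
- *$x^+$ hits any given union of two light traps in more than one row with probability at most $\xi$.*

*Then every monotone real circuit of size $S$ satisfies*
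$$\mathbb P(x^+\text{ is accepted})-\mathbb P(x^-\text{ is accepted})\le\chi+S\max\{\zeta,\xi\}.$$

*Proof.* For each input or gate $g$ we define a number $\theta_g$ and, for each row $r$, a nondecreasing function $f_{g,r}$ of that row with $f_{g,r}(0)=\theta_g$. We maintain that the trap $\mathcal A_g$ formed by the sets $\{f_{g,r}>\theta_g\}$ is light. The approximator of $g$ is $\tilde g(x)=\max_rf_{g,r}(x_r)$.

For an input bit, let $f_{g,r}$ be that bit in its own row and $0$ in all other rows. Then $\tilde g=g$, and $\mathcal A_g$ is light.

For a gate $g=\varphi(g',g'')$, let $\psi_r=\varphi(f_{g',r},f_{g'',r})$ and $\psi(x)=\max_r\psi_r(x_r)$. Let $\theta_g$ be the least number with $\mathbb P(\psi(x^-)\le\theta_g)\ge\zeta$, and put $f_{g,r}=\max\{\psi_r,\theta_g\}$. Since $\theta_g$ is a value of $\psi$, it is at least $\psi_r(0)$, so $f_{g,r}(0)=\theta_g$. An input misses $\mathcal A_g$ exactly when $\psi\le\theta_g$, so $\mathcal A_g$ is light.

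We compare $\tilde g=\max\{\psi,\theta_g\}$ with $\varphi(\tilde g',\tilde g'')$.

- By monotonicity, $\psi\le\varphi(\tilde g',\tilde g'')$ everywhere. By the minimality of $\theta_g$, we have $\mathbb P(\psi(x^-)<\theta_g)<\zeta$. So $\tilde g\le\varphi(\tilde g',\tilde g'')$ at $x^-$, except with probability $\zeta$.
- If $x^+$ hits $\mathcal A_{g'}\cup\mathcal A_{g''}$ in at most one row, then the maxima defining $\tilde g'$ and $\tilde g''$ are attained in a common row. So $\tilde g\ge\varphi(\tilde g',\tilde g'')$ at $x^+$, except with probability $\xi$.

Now let $g$ be the output. By induction and a union bound, $\tilde g(x^-)\le g(x^-)$ except with probability $S\zeta$, and $\tilde g(x^+)\ge g(x^+)$ except with probability $S\xi$. If $\theta_g>0$, then $x^-$ is accepted with probability at least $1-S\zeta$. If $\theta_g\le0$, then $\tilde g(x^+)>0$ requires a hit of $\mathcal A_g$, so $x^+$ is accepted with probability at most $\chi+S\xi$. ∎

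By averaging, the same inequality holds for randomized circuits.

### 4.2 Two Jumps: A Classification of Paths

**Lemma 4.3.** *Randomized monotone real circuits that detect a triangle in a tripartite graph with parts of size $n$ have size $\Omega(n^3/\log^4n)$.*

*Proof.* Let each possible edge be a row, so that a trap is a set of edges. Let $x^+$ be a uniformly random triangle. For $x^-$, colour the vertices by fair coins and keep the bichromatic edges. This graph has no triangle.

A trap whose spanning forest has $r$ edges has at most $r^2$ edges, and $x^-$ misses it with probability $2^{-r}$. With $\zeta=n^{-3}$, a light trap therefore has at most $k=9\log_2^2n$ edges. Two distinct edges lie in at most one triangle, so we may take $\chi=k/n^2$ and $\xi=4k^2/n^3$. The acceptance probabilities differ by at least $1/3$, and Lemma 4.2 gives the bound. ∎

We call a detection problem *triangle-hard* if it has both of the following properties:

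- on an infinite family of networks it needs randomized monotone real circuits of size $\Omega(m^{3/2}/\log^4m)$;
- triangle detection in a graph with $m$ edges reduces in time $\tilde O(m)$ to one instance of it with $O(m)$ edges.

**Theorem 4.4.** *Every path motif falls into exactly one of three cases.*

1. *If $J^\circ\le1$, sharp approximation takes time $\tilde O(\varepsilon^{-2}\log(1/\eta)\,m)$, and sharp detection has monotone real circuits of size $m^{1+o(1)}$.*
2. *If $J\le1<J^\circ$, these bounds hold for $\delta=\infty$ and for every fixed $c>1$, but sharp detection is triangle-hard.*
3. *If $J\ge2$, detection is triangle-hard even for $\delta=\infty$.*

*Proof.* The upper bounds come from Theorem 3.4. For the lower bounds, take two steps that jump a position $p$, both ordinary in case 3, and make only these active. Their existence forces $\ell\ge4$, so there are at least two runs.

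Let $G$ be tripartite with parts $V_1=\{0,\dots,q-1\}$, $V_2$ and $V_3$. An arbitrary graph is brought to this form by taking three copies of its vertex set. Put $V_2$ in layer $p-1$ and $V_3$ in layer $p$, joined as in $G$. For each edge $xu$ with $x\in V_1$ and $u\in V_2$, add a private path from layer $0$ to $u$, and give its edges the value $x$. For each edge $vx'$ with $v\in V_3$ and $x'\in V_1$, add a private path from $v$ to layer $\ell$, and give its edges the value $x'$. The edges of position $p$ get the value $0$. Full paths now correspond to walks $x,u,v,x'$ in $G$.

Each active step imposes either $x\le x'$ or $x'\le x$. If the two steps share an end, they are consecutive, cross $p$ in opposite directions, and impose both inequalities. If they are disjoint and impose the same inequality, replace each value $y$ by $q-1-y$ at the two end positions of one of them. In every case the good paths are those with $x=x'$, that is, the triangles.

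Lemma 4.1 completes the reduction. For the circuit bound, apply the construction to the complete tripartite graph with parts of size $n$. Then $m=\Theta(n^2)$, and each edge bit of the network is a copy of an edge bit of $G$, so Lemma 4.3 applies. ∎

All paths with at most three edges are in case 1. Of the 24 orders on four edges, 16 are in case 1 and 6 are in case 3. The remaining two are $Z_4$ and its time reversal.

### 4.3 Zigzags: The Full Factor $W$

The triangle reduction uses the duration constraint to turn one inequality into an equality, and it yields only a factor of about $\sqrt{\hat\kappa}$. To obtain the full factor, we make that single constraint tighten all the long steps of a zigzag at once. We begin with the function that we will embed.

Let $H$ be a bipartite graph in which each vertex $r$ carries a set $X_r\subseteq[d]$, given by $d$ bits. The monotone function $\mathrm{Cov}_H$ asks whether $X_a\cup X_b=[d]$ for some edge $ab$ of $H$.

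**Lemma 4.5.** *Let $H$ have $h\ge3$ edges and maximum degree $\Delta$. If $h(3/4)^d\le\frac1{12}$ and $\Delta\ln h\le\frac h{12}$, then randomized monotone real circuits for $\mathrm{Cov}_H$ have size at least $h/(6\ln^2h)$.*

*Proof.* The rows are the sets $X_r$. In $x^-$ they are independent and uniform, so $\mathrm{Cov}_H(x^-)=1$ with probability at most $h(3/4)^d\le\frac1{12}$. For $x^+$, choose a uniform edge $ab$ and a uniform set $U\subseteq[d]$. Put $X_a=U$ and $X_b=[d]\setminus U$, and leave all other rows empty. The acceptance probabilities of a correct circuit differ by at least $\frac23-\frac13-\frac1{12}=\frac14$.

Let $\zeta=1/h$. For a trap, let $\nu_r$ be the uniform measure of its set in row $r$. A light trap satisfies $\prod_r(1-\nu_r)\ge1/h$, and hence $\sum_r\nu_r\le\ln h$. The probability that $x^+$ hits it is at most
$$\frac1h\sum_{ab\in H}(\nu_a+\nu_b)\le\frac{\Delta\ln h}{h}\le\frac1{12}.$$

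For a union of two light traps we have $\sum_r\nu_r\le2\ln h$. Given $ab$, only the rows $a$ and $b$ can be hit. A hit in row $a$ is an increasing event in $U$, and a hit in row $b$ is a decreasing one. By Harris's inequality [10], two such events occur together with probability at most the product of their probabilities. Summing over the two sides of $H$, the probability of two hits is at most
$$\frac1h\sum_{ab\in H}\nu_a\nu_b\le\frac1h\Big(\sum_a\nu_a\Big)\Big(\sum_b\nu_b\Big)\le\frac{\ln^2h}{h}.$$
Lemma 4.2 now gives $\frac14\le\frac1{12}+S\ln^2h/h$. ∎

The next lemma is the central construction.

**Lemma 4.6.** *Fix integers $R\ge2$ and $L\ge1$, and let $\ell=8R+4L+2$. Let $D$ be a power of two, $N=D^R$, $1\le q\le N$ and $d\le L\log_2D$. Let $\delta$ and $c$ be as in Lemma 4.1. There is a network with $\Theta(ND)$ edges and timestamps in $(0,4q)$ with the following property.*

*Any sets $X_0,\dots,X_{N-1},Y_0,\dots,Y_{q-1}\subseteq[d]$ select a subnetwork, each edge bit being a conjunction of at most $\log_2D$ of their bits. If $X_a\cup Y_b=[d]$ for some $a,b$, the subnetwork contains a $\delta$-instance of $Z_\ell$. Otherwise it contains no $c\delta$-instance.*

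*Proof.* Let $K=2R+L$, so that $\ell=4K+2$. Split $[d]$ into chunks $\Lambda_1,\dots,\Lambda_L$ of size at most $\log_2D$.

*Layers.* A full path consists of an edge $x\to a_0$, then $K$ rounds
$$a_{j-1}\to w_j\to b_j\to\bullet\to a_j\qquad(j=1,\dots,K),$$
and finally an edge $a_K\to x'$. Each symbol stands for the label of a node in its own layer. The labels $x$ and $x'$ are integers in $[0,q)$, each $b_j$ is an integer in $(-N,q)$, and each layer $\bullet$ has one node. Each $a_j$ is an integer in $[0,N)$, except that $a_0=a_K=0$. The label $w_j$ determines a *shift* $y_j$:

- in the *loading* rounds $j\le R$, it is an integer in $[0,D)$, and $y_j=w_jD^{j-1}$;
- in the *testing* rounds $R<j\le R+L$, it is a subset of $\Lambda_{j-R}$, and $y_j=0$;
- in the *unloading* rounds $j>R+L$, it is an integer in $[0,D)$, and $y_j=-w_jD^{j-R-L-1}$.

*Edges.* Join consecutive layers completely, with the following values.

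| Position | Edge | Value |
|---|---|---|
| $1$ | $x\to a_0$ | $x$ |
| $4j-2$ | $a_{j-1}\to w_j$ | $a_{j-1}+y_j$ |
| $4j-1$ | $w_j\to b_j$ | $b_j+y_j$ |
| $4j$ | $b_j\to\bullet$ | $b_j$ |
| $4j+1$ | $\bullet\to a_j$ | $a_j$ |
| $4K+2$ | $a_K\to x'$ | $x'$ |

In positions $3$ and $4K$, delete the edges whose values lie outside $[0,q)$. Every position has $O(ND)$ edges, and position $6$ has exactly $ND$.

The sets select edges only in the testing rounds. There we keep $a_{j-1}\to w_j$ when $w_j\subseteq X_{a_{j-1}}$, and we keep $w_j\to b_j$ when $\Lambda_{j-R}\setminus w_j\subseteq Y_{b_j\bmod q}$. All other edges are always present.

*Timestamps.* Make all steps active, including the closing step, except those between adjacent positions. The runs are
$$(1,3),\ (2,5),\ (4,7),\ \dots,\ (4K-2,4K+1),\ (4K,4K+2),$$
and Lemma 4.1 applies. Write $b_0=x$. A full path is good exactly when
$$a_{j-1}+y_j\le a_j,\quad b_{j-1}\le b_j+y_j\quad(1\le j\le K),\qquad b_K\le x',\qquad x'\le x.\tag{4.1}$$
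It remains to show that the subnetwork has a good path if and only if some pair covers $[d]$.

*From a good path to a pair.* Add up all the inequalities in (4.1). Since $a_0=a_K$ and $b_0=x$, the two sides of the sum are equal. Every inequality is therefore an equality. The shifts vanish in the testing rounds, so
$$a_R=\dots=a_{R+L}=:a,\qquad b_R=\dots=b_{R+L}=:b.$$
The edges used in testing round $j$ show that $\Lambda_{j-R}\subseteq X_a\cup Y_{b\bmod q}$. Hence this pair covers $[d]$.

*From a pair to a good path.* Suppose that $X_a\cup Y_b=[d]$, and put $x=x'=(a+b)\bmod q$. In the loading rounds, and again in the unloading rounds, let the $w_j$ be the base-$D$ digits of $a$, least significant first. In the testing rounds let $w_j=X_a\cap\Lambda_{j-R}$. Put $a_j=y_1+\dots+y_j$ and $b_j=x-a_j$.

All labels are in range, and (4.1) holds with equality. The edges in positions $3$ and $4K$ have value $x$, so they were not deleted. In the testing rounds we have $a_{j-1}=a$ and $b_j\equiv b\pmod q$, so the required edges are present. ∎

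We can now prove the main result.

**Theorem 4.7.** *Fix $\gamma\in(0,1)$, $\beta\in(0,1]$ and $\mu\ge1$. There are an even $\ell=O(\mu/(\beta\gamma))$ and an infinite family of triples $(T,\delta,c)$, with $m=\Theta(\hat\kappa^\mu)$ and $1/(c-1)=\Theta(\hat\kappa^\beta)$, on which every randomized monotone real circuit for relaxed detection of $Z_\ell$ has size*
$$\Omega(mW^{1-\gamma}).$$
*In particular, taking $\beta=1$, sharp detection requires size $\Omega(m\hat\kappa^{1-\gamma})$.*

*Proof.* Let $R=\lceil3/(\beta\gamma)\rceil$ and $L=\lceil3(R+1)(\mu+1)\rceil$. Let $D$ tend to infinity through powers of two, and put
$$N=D^R,\quad q=\lceil N^\beta\rceil,\quad P=\lceil(ND)^{\mu-1}\rceil,\quad c=1+\frac1{7\lceil(ND)^\beta\rceil},\quad d=L\log_2D.$$
Let $T$ consist of $P$ node-disjoint copies of the network of Lemma 4.6, shifted in time by distinct multiples of $3\delta$. Each copy spans less than $2\delta$. Therefore
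$$\hat\kappa=\Theta(ND),\qquad m=\Theta(PND),\qquad W=\Theta((ND)^\beta).$$

Let $H$ consist of $P$ disjoint copies of the complete bipartite graph with sides $N$ and $q$. It has $h=PNq$ edges, and
$$\frac{mW^{1-\gamma}}h=\Theta\big(D^{\,1+\beta(1-\gamma)-R\beta\gamma}\big)=O(1/D).\tag{4.2}$$

We check the hypotheses of Lemma 4.5 for large $D$. The first holds because $h\le2(ND)^{\mu+1}$ and $(3/4)^d\le(ND)^{-1.2(\mu+1)}$. The second holds because $\Delta=N$, $h\ge Nq$ and $\ln h=O(\log D)=o(q)$.

Give each copy its own sets. By Lemma 4.6, a circuit of size $S$ for $(T,\delta,c)$ yields a circuit of size $S+O(m\log D)$ for $\mathrm{Cov}_H$. Hence
$$S+O(m\log D)=\Omega(h/\log^2D).$$
By (4.2) we have $m=O(h/D)$, so $S=\Omega(h/\log^2D)$. Applying (4.2) once more gives the claim. ∎

The construction has a simple reading. The long steps of a zigzag carry two numbers along the path, although no single edge is large enough to hold both. Without the duration constraint these numbers may drift upwards, and it is enough to remember the best value of one for each value of the other. The duration constraint forbids any drift in their sum, and thus in either number. All $Nq$ pairs then behave differently.

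For PRESTO this means that the cost can be moved but, within the model, not removed. With $c=2$, PRESTO-A reads each edge only $O(1)$ times, so the factor $\hat\kappa^{1-\gamma}$ must be paid inside the subroutine that tests durations. With tight windows the subroutine is near-linear, and the factor is paid in the number of windows.

### 4.4 General Algorithms: A Conditional Bound

The *Orthogonal Vectors Hypothesis* (OVH) states that for every $\tau>0$ there is a $\lambda$ with the following property. No randomized algorithm decides in time $O(n^{2-\tau})$ whether two lists of $n$ Boolean vectors of dimension $\lceil\lambda\log_2n\rceil$ contain an orthogonal pair, one vector from each list.

OVH has usually been justified by the Strong Exponential Time Hypothesis [23], which is reported to have been refuted in 2026 (see the account in [24]). We know of no refutation of OVH itself, but it now stands as an assumption on its own. The reduction below is valid regardless, and Theorem 4.7 uses no hypothesis.

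**Theorem 4.8.** *Assume OVH. For all $\gamma,\beta,\mu$ as in Theorem 4.7, there is an even $\ell$ such that no randomized algorithm solves relaxed detection of $Z_\ell$ in time $O(mW^{1-\gamma})$. This holds even on inputs with $m=\Theta(\hat\kappa^\mu)$ and $1/(c-1)=\Theta(\hat\kappa^\beta)$.*

*Proof.* Take $R$ as in Theorem 4.7, and let $\tau=1/(\mu(R+1))$. Let $\lambda$ be the constant that OVH provides for $\tau/2$, and put $L=\lceil\lambda/\tau\rceil$. This fixes $\ell$.

Given two lists of $n$ vectors, let $D$ be the power of two in $[n^\tau,2n^\tau)$, and define $N,q,P,c,H,h$ as before. The dimension is at most $L\log_2D$. Since $(ND)^\mu=\Theta(n)$, we have $q\le N=O(n)$ and $h=O(n^2)$.

Replace each vector by the set of its zero coordinates, so that orthogonality becomes covering. Split the first list into blocks of size $N$ and the second into blocks of size $q$. Group the pairs of blocks into batches of $P$, repeating items where needed. This gives $O(n^2/h)$ instances of $\mathrm{Cov}_H$.

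Lemma 4.6 turns each instance into a network in time $\tilde O(m)$. The loading edges are always present, so the network has the stated parameters. By (4.2), an algorithm with the excluded running time, repeated $O(\log n)$ times, solves each instance with high probability in time $\tilde O(h/D)$. The total time is $\tilde O(n^{2-\tau})$, which contradicts OVH. ∎

## 5 Conclusions

We have shown that the factors $1/(c-1)$ and $\hat\kappa$, which enter the analysis of PRESTO through its sample sizes, are also the computational price of the duration constraint for zigzag motifs. The upper bound holds for algorithms and for monotone real circuits. The nearly matching lower bound is unconditional for such circuits and rests on OVH for general algorithms.

Three questions remain. Our exponent approaches $2$ only as the zigzag grows, and the exact exponent of a given $Z_\ell$ is open. The classification covers directed paths, and it would be useful to extend it to trees and to parallel edges. Finally, a non-monotone algorithm that saves a fixed power of $W$ on all zigzags would refute OVH, which makes these motifs a concrete test of that hypothesis.

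## Supplementary material

### A Random Durations Are Easy

The networks of Section 4 place many instances just above the threshold $\delta$. A network can do this for only a few thresholds.

**Theorem A.1.** *Let $M$ be a path motif with $J\le1$. There is an algorithm that solves sharp approximation on every input and has the following property. For every $T$ and $\delta_0>0$, if $\delta$ is uniform in $[\delta_0,2\delta_0]$, its expected running time is $\tilde O(\varepsilon^{-3}\log(1/\eta)\,m)$.*

*Proof.* Let $\varepsilon'=\varepsilon/10$ and $c_i=1+2^{-i}$. At level $i=0,\dots,\lceil\log_2m\rceil$, use Theorem 3.4 to compute $c_i$-relaxed estimates $A_i$ for the duration $\delta/c_i$ and $B_i$ for the duration $\delta$. If $B_i\le(1+\varepsilon/2)A_i$, output $B_i$. If no level stops, run the sharp algorithm. Every call uses accuracy $\varepsilon'$ and failure probability $\eta/(5m^2)$, so all calls succeed with probability at least $1-\eta/m$.

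Suppose that they do. Then $B_i\ge(1-\varepsilon')C_M(\delta)$ and $A_i\le(1+\varepsilon')C_M(\delta)$, so the output is correct. Moreover, since $(1+\varepsilon')^2/(1-\varepsilon')\le1+\varepsilon/2$, level $i$ stops whenever $C_M(c_i\delta)\le(1+\varepsilon')C_M(\delta/c_i)$.

For each integer $k\ge0$, call the least duration at which $C_M$ reaches $(1+\varepsilon')^k$, if there is one, a *breakpoint*. Since $C_M\le m^\ell$, there are $O(\varepsilon^{-1}\log m)$ breakpoints. If level $i$ does not stop, then $[\delta/c_i,c_i\delta]$ contains one of them. This has probability $O(2^{-i}\varepsilon^{-1}\log m)$ over the choice of $\delta$.

The work that follows level $i$, whether the next level or the final sharp call, costs $\tilde O(\varepsilon^{-2}\log(1/\eta)\,2^im)$. Summing over the levels gives the bound. The event that some call fails has probability at most $1/m$ and adds no more than this. ∎

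## References

[1] A. Abboud, K. Bringmann, D. Hermelin, D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. SODA 2019.

[2] M. Abo Khamis, G. Chichirim, A. Kormpa, D. Olteanu. The complexity of Boolean conjunctive queries with intersection joins. arXiv:2106.13342.

[3] N. Alon, R. Boppana. The monotone circuit complexity of Boolean functions. Combinatorica, 1987.

[4] N. Alon, R. Yuster, U. Zwick. Color-coding. J. ACM, 1995.

[5] P. Bille, I. L. Gørtz, S. Mozes, T. A. Steiner, O. Weimann. The fine-grained complexity of episode matching. CPM 2022.

[6] N. Carmeli, N. Tziavelis. Fine-grained dichotomies for conjunctive queries with minimum or maximum. arXiv:2510.19197.

[7] H. Dell, J. Lapinskas, K. Meeks. Approximately counting and sampling small witnesses using a colorful decision oracle. SIAM J. Comput., 2022.

[8] J. Enright, K. Meeks, H. Molter. Counting temporal paths. arXiv:2202.12055.

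[9] A. Haken, S. Cook. An exponential lower bound for the size of monotone real circuits. J. Comput. Syst. Sci., 1999.

[10] T. E. Harris. A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philos. Soc., 1960.

[11] S. Jukna. Combinatorics of monotone computations. Combinatorica, 1999.

[12] D. Kane, R. Williams. The orthogonal vectors conjecture for branching programs and formulas. ITCS 2019.

[13] M. Kosche, T. Koß, F. Manea, V. Pak. Subsequences in bounded ranges: matching and analysis problems. arXiv:2207.09201.

[14] P. Liu, A. Benson, M. Charikar. A sampling framework for counting temporal motifs. arXiv:1810.00980.

[15] P. Mackey, K. Porterfield, E. Fitzhenry, S. Choudhury, G. Chin. A chronological edge-driven approach to temporal subgraph isomorphism. IEEE Big Data 2018.

[16] J. Madathil, K. Meeks, M. Roth. The parameterised complexity of temporal motif counting, and a Lovász-style isomorphism theorem. arXiv:2607.08614.

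[17] A. Paranjape, A. Benson, J. Leskovec. Motifs in temporal networks. WSDM 2017.

[18] P. Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. J. Symbolic Logic, 1997.

[19] A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. Dokl. Akad. Nauk SSSR, 1985.

[20] B. Rossman. The monotone complexity of k-clique on random graphs. SIAM J. Comput., 2014.

[21] I. Sarpe, F. Vandin. PRESTO: Simple and scalable sampling techniques for the rigorous approximation of temporal motif counts. arXiv:2101.07152.

[22] Q. Wang, K. Yi. Conjunctive queries with comparisons. SIGMOD 2022.

[23] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. Theor. Comput. Sci., 2005.

[24] Rectangular k-wise matrix multiplication, triangle listing, and unified fine-grained refutations. arXiv:2612.27091, Section 1.3.
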